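# On single-evaluation protocols for predefined-time average consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldana-López et al. proposed two predefined-time consensus protocols for first-order agents. One reaches the average of the initial states, but evaluates a nonlinear function once per neighbor. The other needs a single evaluation, but loses the average. This paper asks whether that trade-off can be avoided. We consider identical, memoryless agents with continuous, time-invariant rules. Each agent broadcasts $k$ functions of its own state and receives only sums over its neighbors. We give an explicit protocol with $k=3$ that reaches the exact average in predefined time, under arbitrary switching among connected weighted undirected graphs of any size and degree. Its gain uses a lower bound on the algebraic connectivity and an upper bound on the total edge weight. Its message is built from Weierstrass series, and we show that such roughness is necessary. Fix a connected unit-weight graph in which a vertex of maximum degree $\Delta$ is the only common neighbor of two non-adjacent vertices, such as a tree with at least three vertices. The least $k$ that allows finite-time average consensus is exactly $\min\{\Delta,3\}$ for locally $\gamma$-Hölder messages with $\gamma<1/2$, and exactly $\Delta$ for $1/2\le\gamma\le1$. An application to formation control is given.

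## 1. Introduction

In the average consensus problem, agents $\dot x_i=u_i$ must find the mean of their initial states by communicating with their neighbors. The linear protocol does so asymptotically [2]. Convergence in finite time is usually obtained by inserting an odd non-Lipschitz function $f$ in one of two places. For unit weights, the two choices are

$$u_i=\kappa\sum_{j\in\mathcal N_i}f(x_j-x_i),\tag{1}$$

$$u_i=\kappa f\Big(\sum_{j\in\mathcal N_i}(x_j-x_i)\Big).\tag{2}$$

Finite-time protocols of these types were studied in [3, 4]. Fixed-time protocols, whose settling time is bounded independently of the initial state, were studied in [5, 6]. In the predefined-time protocols of [1, 7], this bound is a design parameter.

Aldana-López, Gómez-Gutiérrez, Jiménez-Rodríguez, Sánchez-Torres and Loukianov [1] treat both forms for a broad class of functions, and point out a trade-off. Protocol (1) reaches the average in predefined time on dynamic networks, but must process every neighbor separately. Protocol (2) needs only a sum and one evaluation of $f$. However, its limit is in general not the average, and its predefined bound is established there only for static networks.

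The distinction also matters for communication. A wireless channel adds simultaneous transmissions, so a sum can be received without separating its terms [8, 9]. It is therefore natural to ask whether the exact average can be reached in predefined time from a fixed number of sums, however many neighbors an agent has.

The known ways around the trade-off use other resources. Time-varying gains, as in [10], need a common clock and become singular at the deadline. The normalized gradient flow of [3] needs a norm taken over the whole network. Finally, $\Delta$ power sums determine the states of $\Delta$ neighbors [11, 12], so (1) can be implemented with $\Delta$ sums. Wagstaff et al. [12] show that fewer continuous sums cannot represent every symmetric function. This does not settle our question, because the designer is free to choose the function to be represented.

## 2. Contribution

We answer the question for continuous, memoryless, time-invariant protocols run by identical agents. Each real number in the broadcast message is called a *channel*.

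First, three channels suffice. Theorem 1 gives an explicit protocol and gain for predefined-time average consensus under arbitrary switching among connected undirected graphs. Each agent evaluates its message once, at its own state. Theorem 2 shows that any locally bounded coupling with $f(r)=O(r^p)$ at the origin can be dominated in the same way, with a number of channels polynomial in $1/p$.

Second, the three-channel protocol is optimal both in its number of channels and in its regularity. The lower bounds hold on a single static graph known to the designer, provided it satisfies Assumption 1 below. A finite-time average consensus protocol with fewer channels than the maximum degree needs at least three. Its message is nowhere differentiable, and is not $1/2$-Hölder on any interval (Theorem 3). Corollary 1 gives the exact number of channels for each Hölder exponent. We are not aware of earlier results on this question.

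Several tools come from other fields.

- Writing a coupling as a sum of products is the device behind the mean-field form of the Kuramoto model. Sampling the frequencies at random follows Rahimi and Recht [13].
- Lacunary series that enclose infinite area go back to Young [14]. Our correction term $\theta$ is a paraproduct in the sense of Bony [15]. It serves as a substitute for the area, as in the extension theorem of Lyons and Victoir [16].
- Geometrically, our message is locally a vertical curve in the Heisenberg group. Antonelli and Young [17] constructed vertical curves of Hausdorff dimension larger than two, which is essentially the phenomenon behind Lemma 3. We need an explicit global inequality, and prove it directly.
- The lower bounds use a theorem of Banakh, Jabłońska and Jabłoński [18] on sums of continua. A related rigidity of continuous encoders, for a prescribed target function, is studied in [19].

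Section 3 contains the preliminaries. Section 4 presents the protocols and the lower bounds. Section 5 treats formation control, and Section 6 concludes.

## 3. Preliminaries

### 3.1. Graph Theory

All graphs are undirected, with vertices $1,\dots,n$, where $n\ge2$, and edge weights $a_{ij}=a_{ji}>0$. The edge set is $\mathcal E$ and the neighbor set of $i$ is $\mathcal N_i$. The second smallest Laplacian eigenvalue $\lambda_2$ is positive for a connected graph, and

$$\sum_{ij\in\mathcal E}a_{ij}(\delta_j-\delta_i)^2\ge\lambda_2\|\delta\|^2\qquad\text{if }\mathbf 1^T\delta=0.\tag{3}$$

A *dynamic network* is a family $\mathcal F$ of connected graphs on the same vertices, together with a switching signal that has finitely many switches in every bounded interval. No dwell time is required. We let $\lambda>0$ be a lower bound for $\lambda_2$ on $\mathcal F$, and $W$ an upper bound for the total weight $\sum_{ij\in\mathcal E}a_{ij}$.

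### 3.2. Average consensus with a predefined bound for the settling time

Our vector fields are continuous between switches. Solutions therefore exist, and we do not assume that they are unique.

**Definition 1.** A protocol achieves *finite-time average consensus* if every maximal solution $\mathbf x(t)$ is defined for all $t\ge0$ and equals $\alpha\mathbf 1$ from some finite time on, where $\alpha=\frac1n\mathbf 1^T\mathbf x(0)$. It achieves average consensus in *predefined time* $T_c$ if this time is always at most $T_c$.

The next lemma is the usual Lyapunov argument for (1), see [1, 4, 5]. We state it for couplings that need not be functions of $x_j-x_i$.

**Lemma 1.** *Let $0<p<1<q$. Let $K:\mathbb R^2\to\mathbb R$ be continuous, with $K(x,y)=-K(y,x)$ and*

$$K(x,y)\ge (y-x)^p+(y-x)^q\qquad\text{for }x<y.\tag{4}$$

*Put $A=2^{(p-1)/2}$, $B=(\lambda/W)^{(q-1)/2}$ and $\mu=\frac{1-p}{q-p}$, and let*

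$$\kappa\ge\frac{\pi A^{\mu-1}B^{-\mu}}{(q-p)\sin(\pi\mu)\,\lambda T_c}.\tag{5}$$

*Then, for every switching signal, the system*

$$\dot x_i=\kappa\sum_{j\in\mathcal N_i}a_{ij}K(x_i,x_j)\tag{6}$$

*achieves average consensus in predefined time $T_c$.*

*Proof.* By antisymmetry, $\mathbf 1^T\mathbf x$ is constant. Let $V=\|\mathbf x-\alpha\mathbf 1\|$ and $r_{ij}=|x_j-x_i|$. Then

$$\tfrac12\tfrac{d}{dt}V^2=-\kappa\sum_{ij\in\mathcal E}a_{ij}(x_j-x_i)K(x_i,x_j)\le-\kappa\sum_{ij\in\mathcal E}a_{ij}\big(r_{ij}^{1+p}+r_{ij}^{1+q}\big).\tag{7}$$

Hence $V$ is non-increasing and solutions exist for all $t\geq0$.

Suppose $V>0$. Since $r_{ij}\le\sqrt2V$, we have $r_{ij}^{1+p}\ge(\sqrt2V)^{p-1}r_{ij}^2$. By (3), $\sum a_{ij}r_{ij}^{1+p}\ge\lambda AV^{1+p}$. Jensen's inequality and (3) give

$$\sum a_{ij}r_{ij}^{1+q}\ge W^{(1-q)/2}(\lambda V^2)^{(1+q)/2}=\lambda BV^{1+q}.$$

Thus $\dot V\le-\kappa\lambda(AV^p+BV^q)$. By (A.3) and (5), $V$ vanishes by time $T_c$. ∎

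## 4. Main Result

We write $\lfloor x\rceil^q=|x|^q\operatorname{sign}x$, and $v\wedge v'=v_1v_2'-v_2v_1'$ for $v,v'\in\mathbb R^2$.

**Definition 2.** A *single-evaluation protocol with $k$ channels* consists of continuous functions $\phi:\mathbb R\to\mathbb R^k$ and $g:\mathbb R\times\mathbb R^k\to\mathbb R$, common to all agents. The agents apply

$$u_i=g(x_i,e_i),\qquad e_i=\sum_{j\in\mathcal N_i}a_{ij}\big(\phi(x_j)-\phi(x_i)\big).\tag{8}$$

The function $\phi$ is called the *message*.

Each agent evaluates $\phi$ and $g$ once, whatever its degree. Protocol (2) is the case $k=1$, $\phi(x)=x$.

**Definition 3.** A *consensus kernel with $2m+1$ channels* is a function

$$K(x,y)=\eta(y)-\eta(x)+\sum_{\nu=1}^m v_\nu(x)\wedge v_\nu(y),$$

where $\eta:\mathbb R\to\mathbb R$ and $v_\nu:\mathbb R\to\mathbb R^2$ are continuous. Its protocol has message $\phi=(\eta,v_1,\dots,v_m)$ and input

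$$u_i=\kappa\Big(e_i^{0}+\sum_{\nu=1}^m v_\nu(x_i)\wedge e_i^{\nu}\Big),\tag{9}$$

where $e_i=(e_i^0,e_i^1,\dots,e_i^m)$ is split in the same way as $\phi$.

A consensus kernel is antisymmetric. Since $v\wedge v=0$, the closed loop of (9) is exactly (6). The difficulty is to satisfy (4) for small $y-x$.

Fix $p\in(0,1)$ and $b\ge2^{1/(1-p)}$. Put $\rho=b^{-p/2}$ and $\varepsilon=2\rho/(1-\rho)$. With $w_j(x)=\rho^j(\cos b^jx,\ \sin b^jx)$, define

$$w(x)=\sum_{j\ge0}w_j(x),\qquad \theta(x)=x-\sum_{0\le j<l}w_j(x)\wedge w_l(x),\tag{10}$$

$$K_0(x,y)=\theta(y)-\theta(x)+w(x)\wedge w(y).$$

Both series converge absolutely and uniformly. For $s,r>0$, define also

$$h(s)=\sin s-\varepsilon\min\{s,2\},\qquad G(r)=\sum_{j\in\mathbb Z}b^{-pj}h(b^jr).$$

The last series converges absolutely by (A.1), and $G(br)=b^pG(r)$.

**Lemma 2.** *The functions $w$ and $\theta$ are locally $p/2$-Hölder. There is $C=C(p,b)$ such that, whenever $r=y-x>0$,*

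$$G(r)\le K_0(x,y)\le r+Cr^p.$$

*Proof.* We have $\|w_j(y)-w_j(x)\|\le\rho^j\min\{b^jr,2\}$. For $j<l$, the function $w_j\wedge w_l=\rho^{j+l}\sin((b^l-b^j)x)$ changes by at most $\rho^{j+l}\min\{b^lr,2\}$ between $x$ and $y$. Summing and applying (A.1) with $\gamma=p/2$ gives the Hölder bounds.

Now expand $w(x)\wedge w(y)$. The diagonal terms are $\rho^{2j}\sin(b^jr)$. For $j<l$, the two cross terms combine with the corresponding terms of $\theta(y)-\theta(x)$:

$$
\begin{aligned}
&w_j(x)\wedge w_l(y)+w_l(x)\wedge w_j(y)-w_j(y)\wedge w_l(y)+w_j(x)\wedge w_l(x)\\
&\qquad=\big(w_j(x)-w_j(y)\big)\wedge\big(w_l(x)+w_l(y)\big).
\end{aligned}
$$

The absolute value of this expression is at most $2\rho^{j+l}\min\{b^jr,2\}$. Summing over $l>j$ gives

$$\Big|K_0(x,y)-r-\sum_{j\ge0}b^{-pj}\sin(b^jr)\Big|\le\varepsilon\sum_{j\ge0}b^{-pj}\min\{b^jr,2\}.\tag{11}$$

The upper bound follows from (A.1). For the lower bound, (11) gives $K_0\ge r+\sum_{j\ge0}b^{-pj}h(b^jr)$. Since $h(s)\le s$ and $b^{1-p}\ge2$,

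$$\sum_{j<0}b^{-pj}h(b^jr)\le r\sum_{j<0}b^{(1-p)j}\le r.$$

Hence $K_0\ge G(r)$. ∎

**Lemma 3.** *If $6/7\le p<1$ and $b=2^{1/(1-p)}$, then $K_0(x,y)\ge\frac1{10}(y-x)^p$ for all $x<y$.*

*Proof.* Here $b^{1-p}=2$, $\rho\le1/8$ and $\varepsilon\le2/7$. By Lemma 2 and the scaling of $G$, it suffices to prove $G(r)\ge r/10$ for $1\le r\le b$, since $r\ge r^p$ there. We split the sum into three parts.

- For $j\le-1$, the number $s=b^jr$ is at most 1, so $h(s)\ge(\frac56-\frac27)s=\frac{23}{42}s$. These terms add up to at least $\frac{23}{42}r\sum_{j\le-1}2^j=\frac{23}{42}r$.
- For $j\ge1$ we use $h\ge-\frac{11}7$. These terms add up to at least $-\frac{11}{7}\cdot\frac1{63}>-\frac1{40}$.
- For $j=0$ and $r\le\pi$, we have $h(r)\ge-\frac27r$. For $r>\pi$ we have $h(r)\ge-\frac r4-\frac47$. Indeed, $\sin r\ge\pi-r\ge-r/4$ on $[\pi,4]$, and $\sin r\ge-1\ge-r/4$ for $r\ge4$.

Both $\frac27+\frac1{40}$ and $\frac14+\frac1\pi(\frac47+\frac1{40})$ are less than $0.44$. So the terms with $j\ge0$ add up to at least $-0.44r$, and $G(r)\ge(\frac{23}{42}-0.44)r>r/10$. ∎

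For smaller exponents we average several rescaled copies of $K_0$.

**Lemma 4.** *For $0<p<6/7$ there is a consensus kernel $K$ with $O(p^{-3}\log^3(2/p))$ channels such that $K(x,y)\ge(y-x)^p$ for all $x<y$.*

*Proof.* Choose $b$ so that $\rho=p/60$, and let $L=\ln b=\frac2p\ln\frac{60}p$. Then $b^p\ge2$, $b^{1-p}\ge70^{1/3}>2$, $\varepsilon\le p/28$ and $L\le120/p^2$. Consider the 1-periodic function

$$H(u)=b^{-pu}G(b^u)=\sum_{j\in\mathbb Z}\chi(u+j),\qquad\chi(u)=b^{-pu}h(b^u).$$

Since $|h(s)|\le2\min\{s,1\}$, summing two geometric series gives $|H|\le8$. By (A.4),

$$\int_0^1H(u)\,du=\frac1L\int_0^\infty\frac{h(s)}{s^{1+p}}\,ds\ge\frac1L\Big(1-\frac{\varepsilon\,2^{1-p}}{p(1-p)}\Big)\ge\frac1{2L}.$$

Next let $u,u'\in[0,2]$. The terms with $j\ge2$ contribute at most $8\rho^4\le1/(16L)$ to $|H(u)-H(u')|$. Since $h$ is 2-Lipschitz, $|\chi'(u)|\le4Lb^{(1-p)u}$ almost everywhere. So the terms with $j\le1$ contribute at most $8Lb^3|u-u'|$. Put $N=\lceil128L^2b^3\rceil$. By periodicity, for all real $u,u'$,

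$$|u-u'|\le1/N\quad\Longrightarrow\quad|H(u)-H(u')|\le1/(8L).\tag{12}$$

Let $m=\lfloor2048L^2\ln N\rfloor+1=O(L^3)$, and draw $\tau_1,\dots,\tau_m$ independently and uniformly from $[0,1]$. For fixed $u$, (A.5) shows that $\frac1m\sum_\nu H(u+\tau_\nu)<1/(4L)$ has probability at most $\exp(-m/(2048L^2))<1/N$.

Hence some choice of the $\tau_\nu$ makes this mean at least $1/(4L)$ at all the points $u=0,\frac1N,\dots,\frac{N-1}N$. By (12), the mean is then at least $1/(8L)$ for every $u$. Define

$$K(x,y)=\frac{8L}m\sum_{\nu=1}^mb^{-p\tau_\nu}K_0(b^{\tau_\nu}x,b^{\tau_\nu}y).$$

This is a consensus kernel with $2m+1$ channels. For $r=y-x>0$, Lemma 2 gives

$$K(x,y)\ge r^p\,\frac{8L}m\sum_{\nu=1}^m H(\log_br+\tau_\nu)\ge r^p.\qquad∎$$

### 4.1. Predefined-time average consensus from three sums on dynamic networks

**Theorem 1** (Three channels suffice). *Let $6/7\le p<1<q$ and $b=2^{1/(1-p)}$. With $w$ and $\theta$ as in (10), take the message*

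$$\phi(x)=\big(10\,\theta(x)+2^{q-1}\lfloor x\rceil^q,\ w(x)\big)\in\mathbb R\times\mathbb R^2,$$

*and write $e_i=(e_i^0,e_i^1)$ accordingly. If $\kappa$ satisfies (5), then*

$$u_i=\kappa\big(e_i^0+10\,w(x_i)\wedge e_i^1\big)\tag{13}$$

*achieves average consensus in predefined time $T_c$ on the dynamic network, for every switching signal. The message is locally $p/2$-Hölder and does not depend on the network.*

*Proof.* The closed loop is (6) with

$$K(x,y)=10K_0(x,y)+2^{q-1}\big(\lfloor y\rceil^q-\lfloor x\rceil^q\big).$$

Lemma 3 and (A.2) give (4), so Lemma 1 applies. The regularity follows from Lemma 2. ∎

**Remark 1** (Truncation). Keep only the indices $j,l\le J$ in (10). The message then costs $J+1$ sine–cosine pairs and one power, since $\theta$ can be computed with running sums. The truncated kernel $K_0^J$ is still antisymmetric, so the average is conserved exactly.

Inequality (11) holds for $K_0^J$ with both sums cut at $J$. For $r\ge b^{-J}$, the proof of Lemma 3 still gives $10K_0^J\ge r^p$: after rescaling $r$ to $[1,b)$, only terms with $j\ge1$ are missing, and these were bounded below by negative numbers. For $r<b^{-J}$, the bound $h(s)\ge\frac{23}{42}s$ gives $K_0^J\ge2^Jr$. In both cases,

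$$10K_0^J(x,y)\ge r\max\{r,b^{-J}\}^{p-1}.$$

So $V$ is non-increasing, and the differential inequality of Lemma 1 holds as long as $\sqrt2V\ge b^{-J}$. With the same gain, $\|\mathbf x(t)-\alpha\mathbf 1\|\le b^{-J}$ for all $t\ge T_c$.

**Example 1.** Consider unit-weight graphs with at most 13 edges and $\lambda_2\ge0.2279$, the values in [1, Example 1]. Take $p=6/7$ and $q=8/7$, so that $b=128$ and $\rho=1/8$. For $T_c=1$, condition (5) reads

$$\kappa\ge\frac{7\pi}{2\lambda}\Big(\frac{2W}{\lambda}\Big)^{1/28}\approx57.1.$$

Thus (13) with $\kappa=58$ reaches the exact average by time 1 from every initial state. With only eight terms of the series ($J=7$), the error after time 1 is at most $2^{-49}$.

The construction also covers couplings that are not sums of powers.

**Theorem 2** (General couplings). *Let $0<p<1$. Let $f:[0,\infty)\to[0,\infty)$ be bounded on bounded sets, with $f(r)=O(r^p)$ as $r\to0$. Then there is a consensus kernel with $K(x,y)\ge f(y-x)$ for all $x<y$. It has three channels if $p\ge6/7$, and $O(p^{-3}\log^3(2/p))$ channels in general.*

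*Proof.* Lemma 3 or Lemma 4 gives a kernel $K_1\ge r^p$ with the stated number of channels. Choose $C>0$ with $f(r)\le Cr^p$ on $(0,1]$. Put

$$F(r)=\sup_{[0,r]}f,\qquad\zeta(x)=\int_0^x2F(4|s|)\,ds.$$

An interval $[x,y]$ of length $r$ contains a set of measure at least $r/2$ on which $|s|\ge r/4$. Hence $\zeta(y)-\zeta(x)\ge rF(r)$. This is nonnegative, and is at least $f(r)$ when $r\ge1$. So $K=CK_1+\zeta(y)-\zeta(x)$ has the required property and uses no extra channel. ∎

**Remark 2.** Theorem 2 applies to each example $\Omega$ in [1] whose protocol is continuous, including the exponential ones. For a finite family $\mathcal F$, take $f(r)=\max_a\Omega(\sqrt a\,r)/(ar)$, where $a$ ranges over the edge weights. The identity in (7) then gives

$$\tfrac12\tfrac d{dt}V^2\le-\kappa\sum_{ij\in\mathcal E}\Omega\big(\sqrt{a_{ij}}\,r_{ij}\big),$$

which is the estimate from which the settling-time bounds of [1, Section 4.1] are derived.

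**Remark 3.** The number of channels in Theorem 2 must grow as $p\to0$. A consensus kernel satisfies $|K(x,y)|\le C\|\phi(y)-\phi(x)\|$ on $[0,1]$. If $K\ge r^p$, the $N$ points $\phi(j/N)$, $1\le j\le N$, are therefore $C^{-1}N^{-p}$-separated in a bounded subset of $\mathbb R^k$. Comparing volumes and letting $N\to\infty$ gives $k\ge1/p$.

### 4.2. The least number of channels for static networks

We now fix one graph. The functions $\phi$ and $g$ may be designed for it.

**Assumption 1.** The graph $\mathcal X$ is connected, with unit weights and maximum degree $\Delta$. Some vertex of degree $\Delta$ is the only common neighbor of two distinct non-adjacent vertices.

Every connected graph with at least three vertices and no cycle of length 3 or 4 satisfies this assumption. So does every rectangular grid with at least three vertices per side.

We first show that a protocol with few channels must have a bilinear coupling.

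**Lemma 5.** *Let Assumption 1 hold. Suppose that a single-evaluation protocol with $k<\Delta$ channels achieves finite-time average consensus on $\mathcal X$. Then*

$$u_i=\sum_{j\in\mathcal N_i}K(x_i,x_j),\qquad K(x,y)=\psi(x)^TM\psi(y),\tag{14}$$

*where $M$ is a skew-symmetric matrix, and $\psi$ consists of the constant 1 and some components of $\phi$. Moreover, $K$ is nonzero and of constant sign on $\{x<y\}$.*

*Proof.* **Conservation.** A time shift of a solution is a solution with the same limit, so $\mathbf 1^T\mathbf x(t)$ is constant. A $C^1$ solution starts at every point, and hence $\sum_iu_i(\mathbf x)=0$ for all $\mathbf x\in\mathbb R^n$. At $\mathbf x=x\mathbf 1$ this gives $g(x,0)=0$.

**Additivity.** Define

$$U(x;y_1,\dots,y_\Delta)=g\Big(x,\sum_{\nu=1}^\Delta(\phi(y_\nu)-\phi(x))\Big),\qquad K(x,y)=g\big(x,\phi(y)-\phi(x)\big).$$

Let $i_0$, of degree $\Delta$, be the only common neighbor of the non-adjacent vertices $j$ and $l$. Then $u_{i_0}$ is the only input that can depend on both $x_j$ and $x_l$. Take the mixed second difference of $\sum_iu_i=0$ in these two variables. It shows that

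$$U(x;y_1,y_2,\dots,y_\Delta)-U(x;x,y_2,\dots,y_\Delta)$$

does not depend on $y_2$. By symmetry it depends on none of $y_2,\dots,y_\Delta$. Setting these equal to $x$ shows that it equals $K(x,y_1)$. Repeating for the other arguments gives

$$U(x;y_1,\dots,y_\Delta)=\sum_{\nu=1}^\Delta K(x,y_\nu).\tag{15}$$

For a vertex of smaller degree, pad the list of neighbor states with copies of $x_i$. Since $K(x,x)=0$, this proves the first formula in (14).

**Antisymmetry and sign.** Give agent $i_0$ the state $y$, and all other agents the state $x$. Conservation gives $\Delta K(y,x)+\Delta K(x,y)=0$. If $K(x,y)=0$ with $x\ne y$, this configuration is an equilibrium outside consensus, which is impossible. By continuity, $K$ has constant sign on the connected set $\{x<y\}$.

**Finite rank.** Choose $s\le k$ components of $\phi$, forming a vector $\tilde\phi$, such that the entries of $\psi=(1,\tilde\phi)$ are a basis of $\mathcal S=\operatorname{span}\{1,\phi_1,\dots,\phi_k\}$. Fix $x$ and suppose that $K(x,\cdot)\notin\mathcal S$. Then the curve

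$$y\mapsto\big(\tilde\phi(y),K(x,y)\big)\in\mathbb R^{s+1}$$

lies in no affine hyperplane. The same holds for the image $Z$ of a large enough compact interval. By Lemma 7, the sum of $s+1$ copies of $Z$ has an interior point. Since $s+1\le\Delta$, so does the sum of $\Delta$ copies.

On the other hand, $\phi$ is an affine function of $\tilde\phi$. By (15), the last coordinate of a point of this sum is therefore determined by its first $s$ coordinates. Such a set has no interior point, a contradiction.

Thus $K(x,y)=\beta(x)^T\psi(y)$ for some function $\beta$. Choose $y_0,\dots,y_s$ such that the vectors $\psi(y_\nu)$ form a basis of $\mathbb R^{s+1}$. By antisymmetry,

$$\beta(x)^T\psi(y_\nu)=-\beta(y_\nu)^T\psi(x),\qquad\nu=0,\dots,s.$$

So $\beta(x)$ is a linear function of $\psi(x)$, and $K(x,y)=\psi(x)^TM\psi(y)$. The values of $\psi$ span $\mathbb R^{s+1}$, so antisymmetry of $K$ gives $M^T=-M$. ∎

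**Theorem 3** (Three rough channels are necessary). *Let Assumption 1 hold. If a single-evaluation protocol with $k<\Delta$ channels achieves finite-time average consensus on $\mathcal X$, then:*

*(i) $k\ge3$;*

*(ii) $\limsup_{x\to c}\|\phi(x)-\phi(c)\|/|x-c|=\infty$ at every $c\in\mathbb R$, so $\phi$ is nowhere differentiable;*

*(iii) $\phi$ is not $1/2$-Hölder on any interval of positive length.*

*Proof.* Take $K$ from Lemma 5. For $j\ge0$, define the positive continuous function

$$S_j(c)=2^j\max\big\{|K(x,y)|:\ x,y\in[c-2^{-j},c+2^{-j}]\big\}.$$

We claim that

$$\sum_{j\ge0}\frac1{S_j(c)}<\infty\qquad\text{for every }c\in\mathbb R.\tag{16}$$

Take a solution with average $c$ for which $R(t)=\|\mathbf x(t)-c\mathbf 1\|_\infty$ starts at 1. It reaches $c\mathbf 1$ at a finite time $T$ and stays there. Let $t_j<T$ be the last time at which $R=2^{-j}$. After $t_j$, every agent has speed at most $\Delta2^{-j}S_j(c)$. Hence $t_{j+1}-t_j\ge1/(2\Delta S_j(c))$, and summing proves (16).

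*(i)* Suppose $k\le2$. Then $M$ is a nonzero skew-symmetric matrix of order at most 3, so it has rank 2. Therefore $K(x,y)=v(x)\wedge v(y)$ for a continuous $v:\mathbb R\to\mathbb R^2$. Since $K\ne0$ off the diagonal, $v$ never vanishes. It thus has a continuous argument $\vartheta$, and

$$K(x,y)=\|v(x)\|\,\|v(y)\|\sin\big(\vartheta(y)-\vartheta(x)\big).$$

For the same reason $\vartheta$ is injective, and hence monotone. By Lebesgue's theorem, it has a finite derivative at some point $c$. Then $S_j(c)$ is bounded in $j$, contradicting (16).

*(ii)* Since $M$ is skew-symmetric, $K(x,y)=\psi(x)^TM(\psi(y)-\psi(x))$. If $\|\phi(x)-\phi(c)\|=O(|x-c|)$ as $x\to c$, then $S_j(c)$ is again bounded.

*(iii)* Suppose that $\phi$ is $1/2$-Hölder on an interval $I$. We may take $I$ to be a closed dyadic interval of length $2^{-j_0}\le1$. Skew-symmetry gives

$$K(x,y)+K(y,z)-K(x,z)=\big(\psi(y)-\psi(x)\big)^TM\big(\psi(z)-\psi(y)\big).$$

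Write $\omega([x,y])=|K(x,y)|$. Since $K$ has constant sign on $\{x<y\}$, there is a constant $C$ such that

$$\big|\omega([x,y])+\omega([y,z])-\omega([x,z])\big|\le C(z-x)\qquad\text{for }x\le y\le z\text{ in }I.\tag{17}$$

For $j\ge j_0$, let $\Sigma_j$ be the sum of $\omega$ over the dyadic cells of length $2^{-j}$ in $I$. By (17), $\Sigma_{j+1}\le\Sigma_j+C|I|$. Thus $\Sigma_j=O(j)$.

Let $I'$ be the middle half of $I$, and let $c\in I'$ and $j\ge j_0+3$. Let $P\subset I$ be the union of a cell containing $c$ and its two neighbors, and call these three cells $P_1,P_2,P_3$. Then $P$ contains $[c-2^{-j},c+2^{-j}]$. For $[x,y]\subset P$, four applications of (17) give

$$\omega([x,y])\le\omega(P)+2C|P|\le\omega(P_1)+\omega(P_2)+\omega(P_3)+4C|P|.$$

Hence $S_j(c)\le2^j(\omega(P_1)+\omega(P_2)+\omega(P_3))+12C$. Integrating over $c$, we find a constant $C'$ such that

$$\int_{I'}S_j(c)\,dc\le3\Sigma_j+12C|I|\le C'j.$$

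By (16), the function $\sum_j1/S_j$ is bounded on some measurable set $E\subset I'$ of positive measure. But the Cauchy–Schwarz inequality gives

$$\int_E\sum_j\frac{dc}{S_j(c)}\ \ge\sum_{j\ge j_0+3}\frac{|E|^2}{C'j}=\infty,$$

a contradiction. ∎

**Corollary 1** (Exact number of channels). *Let Assumption 1 hold, and let $0<\gamma\le1$. Among single-evaluation protocols with a locally $\gamma$-Hölder message, the least number of channels that allows finite-time average consensus on $\mathcal X$ is*

$$
k^*=\begin{cases}\min\{\Delta,3\},&\gamma<1/2,\\ \Delta,&\gamma\ge1/2.\end{cases}
$$

*The first value also holds for merely continuous messages, and the second for polynomial messages. In every case, $k^*$ channels suffice for any predefined time $T_c>0$.*

*Proof.* The lower bounds are Theorem 3. For $\gamma<1/2$, Theorem 1 with $p=\max\{6/7,2\gamma\}$ gives three channels. It remains to give a polynomial message with $\Delta$ channels. We use the power sums of [11, 12].

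Let $\phi(x)=(x,x^2,\dots,x^\Delta)$, and let $\Pi(y)=\sum_\nu\phi(y_\nu)$ on the set $y_1\le\dots\le y_\Delta$. By Newton's identities, $\Pi$ is injective. It is proper, because $\Delta\ge2$ and its second component is $\|y\|^2$. So it has a continuous inverse on its closed image. By Tietze's theorem, this inverse extends to a continuous map $Y:\mathbb R^\Delta\to\mathbb R^\Delta$.

The vector $Y(e_i+\Delta\phi(x_i))$ lists the states of the neighbors of $i$, padded with copies of $x_i$. With $f(z)=\lfloor z\rceil^p+\lfloor z\rceil^q$ and $0<p<1<q$, put

$$g(x,e)=\kappa\sum_{\nu=1}^\Delta f\big(Y_\nu(e+\Delta\phi(x))-x\big).$$

The closed loop is (1), and Lemma 1 applies. ∎

**Example 2.** On a star with 1000 leaves, a locally Lipschitz message needs 1000 channels. Even a locally $1/2$-Hölder message needs 1000. A locally $0.49$-Hölder message needs three.

**Remark 4.** Some condition on the graph is needed. On the complete graph, the message $\phi(x)=(x,x^2)$ reveals $\alpha$ and $V=\|\mathbf x-\alpha\mathbf 1\|$ to every agent. The input $u_i=(\alpha-x_i)/\max\{V,|\alpha-x_i|\}^{1/2}$, extended by zero at consensus, then conserves the average and gives $\dot V=-V^{1/2}$.

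## 5. Application to predefined-time formation control with a fixed centroid

As in [1, Section 5], let the agents have positions $z_i\in\mathbb R^d$, and let $z_1^*,\dots,z_n^*$ describe a formation up to translation. We assume that agent $i$ knows $z_i-z_i^*$ in a common frame. This is more than the relative measurements used in [1]. We need it because the message is a function of the agent's own state.

**Corollary 2.** *Apply the protocol of Theorem 1 to each coordinate of $z_i-z_i^*$. Each agent then uses $3d$ sums, and the centroid of the agents never moves. For every switching signal, $z_j(t)-z_i(t)=z_j^*-z_i^*$ for all $i,j$ and all $t\ge T_c$.*

*Proof.* In each coordinate, $\sum_i(z_i-z_i^*)$ is conserved. By Theorem 1, the vectors $z_i-z_i^*$ coincide for $t\ge T_c$. ∎

## 6. Conclusions and Future Work

The trade-off in [1] between a single evaluation and the exact average can be avoided by broadcasting three numbers. On graphs satisfying Assumption 1, any protocol (8) with fewer channels than the maximum degree needs at least three of them, and its message must be rougher than $1/2$-Hölder.

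The lower bounds concern identical, memoryless agents with continuous rules and one-hop information. They do not cover internal states, identifiers or a shared clock. The convergence results assume continuous-time, noiseless exchange of real numbers.

Two questions are left open. We do not know the smallest exponent $p$ for which a three-channel kernel can satisfy $K\ge r^p$, and the value $6/7$ was not optimized. For small $p$, the number of channels such a kernel needs lies between $1/p$ and $O(p^{-3}\log^3(2/p))$, and its exact order is unknown.

## Appendix A. Some useful inequalities

**Lemma 6.** *Let $b>1$, $0<\gamma<1$ and $0<p<1<q$. For $r>0$, $x<y$ and $A,B>0$,*

$$\sum_{j\in\mathbb Z}b^{-\gamma j}\min\{b^jr,2\}\le C(b,\gamma)\,r^\gamma,\tag{A.1}$$

$$\lfloor y\rceil^q-\lfloor x\rceil^q\ge2^{1-q}(y-x)^q,\tag{A.2}$$

$$\int_0^\infty\frac{dz}{Az^p+Bz^q}=\frac{\pi A^{\mu-1}B^{-\mu}}{(q-p)\sin\pi\mu},\qquad\mu=\frac{1-p}{q-p},\tag{A.3}$$

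$$\int_0^\infty\frac{\sin s}{s^{1+p}}\,ds=\frac{\Gamma(1-p)\sin(\pi p/2)}p\ge1,\qquad\int_0^\infty\frac{\min\{s,2\}}{s^{1+p}}\,ds=\frac{2^{1-p}}{p(1-p)}.\tag{A.4}$$

*If $X_1,\dots,X_m$ are independent, take values in $[-8,8]$ and have common mean $\bar X$, then for $t>0$,*

$$\Pr\Big\{\tfrac1m\textstyle\sum_\nu X_\nu\le\bar X-t\Big\}\le\exp(-mt^2/128).\tag{A.5}$$

*Proof.* For (A.1), split the sum at $b^jr=1$ into two geometric series. For (A.2), the integral of $q|s|^{q-1}$ over an interval of given length is smallest when the interval is centered at 0. Formula (A.3) is Euler's beta integral. The first integral in (A.4) is the Mellin transform of the sine, and its lower bound follows from $\Gamma(1-p)\ge1$ and $\sin(\pi p/2)\ge p$. The second integral is elementary. Finally, (A.5) is Hoeffding's inequality [20]. ∎

**Lemma 7** ([18, Theorem 3]). *If a compact connected set $Z\subset\mathbb R^d$ lies in no affine hyperplane, then the sum $Z+\dots+Z$ of $d$ copies has non-empty interior.*

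## References

[1] R. Aldana-López, D. Gómez-Gutiérrez, E. Jiménez-Rodríguez, J. D. Sánchez-Torres, A. G. Loukianov, On predefined-time consensus protocols for dynamic networks, J. Franklin Inst., doi:10.1016/j.jfranklin.2019.11.058; arXiv:1910.08450.

[2] R. Olfati-Saber, J. A. Fax, R. M. Murray, Consensus and cooperation in networked multi-agent systems, Proc. IEEE 95 (2007) 215–233.

[3] J. Cortés, Finite-time convergent gradient flows with applications to network consensus, Automatica 42 (2006) 1993–2000.

[4] L. Wang, F. Xiao, Finite-time consensus problems for networks of dynamic agents, IEEE Trans. Automat. Control 55 (2010) 950–955.

[5] S. E. Parsegov, A. E. Polyakov, P. S. Shcherbakov, Fixed-time consensus algorithm for multi-agent systems with integrator dynamics, Proc. IFAC NecSys, 2013.

[6] D. Gómez-Gutiérrez, C. R. Vázquez, S. Čelikovský, J. D. Sánchez-Torres, J. Ruiz-León, On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs, Int. J. Control, doi:10.1080/00207179.2018.1543896.

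[7] R. Aldana-López, D. Gómez-Gutiérrez, M. Defoort, J. D. Sánchez-Torres, A. J. Muñoz-Vázquez, A class of robust consensus algorithms with predefined-time convergence under switching topologies, Int. J. Robust Nonlinear Control (2019), doi:10.1002/rnc.4715.

[8] M. Goldenbaum, H. Boche, S. Stańczak, Harnessing interference for analog function computation in wireless sensor networks, IEEE Trans. Signal Process. 61 (2013) 4893–4906.

[9] Y. Deng, Z. Chen, E. G. Larsson, Non-coherent over-the-air distributed consensus: algorithm design and power control optimization, arXiv:2611.03378.

[10] Q. V. Tran, M. H. Trinh, N. H. Nguyen, H.-S. Ahn, Free-will arbitrary time consensus protocols with diffusive coupling, arXiv:2108.07150.

[11] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, A. Smola, Deep sets, Proc. NeurIPS, 2017.

[12] E. Wagstaff, F. B. Fuchs, M. Engelcke, I. Posner, M. Osborne, On the limitations of representing functions on sets, Proc. ICML, 2019; arXiv:1901.09006.

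[13] A. Rahimi, B. Recht, Random features for large-scale kernel machines, Proc. NeurIPS, 2007.

[14] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration, Acta Math. 67 (1936) 251–282.

[15] J.-M. Bony, Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires, Ann. Sci. École Norm. Sup. 14 (1981) 209–246.

[16] T. Lyons, N. Victoir, An extension theorem to rough paths, Ann. Inst. H. Poincaré Anal. Non Linéaire 24 (2007) 835–847.

[17] G. Antonelli, R. Young, Vertical curves and vertical fibers in the Heisenberg group, arXiv:2411.00232; accepted in Trans. Amer. Math. Soc.

[18] T. Banakh, E. Jabłońska, W. Jabłoński, The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$, Topol. Methods Nonlinear Anal. 54 (2019); arXiv:1805.01997.

[19] S. Razavikia, It takes two moments: rigidity and limits of continuous encoders for over-the-air computation, arXiv:2610.21536.

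[20] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.
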